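# Sketching the Frequency Moments with the Optimal Leading Constant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix a real $k>2$ and a failure probability $\delta$, and let $z_\delta$ be the two-sided normal quantile for $\delta$. We show that the smallest linear sketch that estimates the $k$-th moment of every vector in $\mathbb R^m$ within a factor $1\pm\epsilon$ has

$$(1+o(1))\,(k-1)^{2-2/k}\,z_\delta^2\,\epsilon^{-2}m^{1-2/k}$$

rows, whenever $m^{-1/k}\ll\epsilon\ll(\log m)^{-k/(2k-4)}$. Earlier bounds determined this number only up to a constant factor. The upper bound is attained by a matrix with a single $\pm1$ in each column. In the same range, it gives a 1-pass algorithm for streams with deletions whose number of counters is within any fixed factor $1+\eta$ of this optimum. The algorithm takes $O(1)$ worst-case time both to process an update and to report its estimate.

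**Keywords:** Streaming algorithms, frequency moments, linear sketches

## 1. INTRODUCTION

A streaming algorithm reads its input once and retains only a short summary. We consider streams of updates $f_i\leftarrow f_i+u$ to a vector $f\in\mathbb Z^m$ that starts at zero. The increments may be negative, and their absolute values sum to at most $n$. The $k$-th frequency moment is

$$F_k=F_k(f)=\sum_{i\in[m]}|f_i|^k .$$

An algorithm $(\epsilon,\delta)$-approximates $F_k$ if, on every input, its error exceeds $\epsilon F_k$ with probability at most $\delta$. The standard summary in the presence of deletions is a *linear sketch*: a random matrix $A\in\mathbb R^{S\times m}$ together with a measurable decoder that sees $Af$. Each row of $A$ corresponds to one counter.

The problem was introduced by Alon, Matias and Szegedy [1]. For fixed $k>2$, Indyk and Woodruff [15] found the right power of $m$. Their 1-pass algorithm has space $m^{1-2/k}(\epsilon^{-1}\log mn)^{O(1)}$ and update time $(\epsilon^{-1}\log mn)^{O(1)}$. After improvements including [6, 3], Ganguly [12] reached

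$$O\big(\epsilon^{-2}m^{1-2/k}+\epsilon^{-4/k}m^{1-2/k}\log m\big)\tag{1}$$

counters for constant $\delta$. Ganguly and Woodruff [13] refined the dependence on $\delta$. Recently, Woodruff, Xie and Zhou [21] gave another algorithm within logarithmic factors of (1). Without deletions, smaller summaries are possible [7].

For linear sketches of real vectors, Li and Woodruff [17] proved that $\Omega(\epsilon^{-2}m^{1-2/k})$ rows are necessary, and Andoni et al. [4] proved a bound of $\Omega(m^{1-2/k}\log m)$. As for time, the algorithms of [12, 13] change $\Omega(\log m)$ counters per update. Andoni's sketch [2], derandomized by Kacham et al. [16], gives a constant-factor approximation with constant update time.

We determine the leading constant throughout the range in which the first term of (1) is dominant and is $o(m)$. Let $\Phi$ be the standard normal distribution function, and put

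$$z_\delta=\Phi^{-1}(1-\delta/2),\qquad S^*=(k-1)^{2-2/k}\,z_\delta^2\,\epsilon^{-2}m^{1-2/k}.$$

For fixed $k>2$ and $\delta,\eta\in(0,1)$, there is a constant $C$ for which the following hold.

- **Upper bound (Theorem 11).** If $Cm^{-1/k}\le\epsilon\le1/2$, then $(1+\eta)S^*+C\epsilon^{-4/k}m^{1-2/k}\log m$ counters suffice. An update changes one counter and $O(1)$ auxiliary words. Updates and queries take $O(1)$ worst-case time.
- **Lower bound (Theorem 12).** If $Cm^{-1/k}\le\epsilon\le1/C$, then every linear sketch that $(\epsilon,\delta)$-approximates $F_k$ on $\mathbb R^m$ has at least $(1-\eta)S^*$ rows.

Hence the optimal number of rows is $(1+o(1))S^*$ when $\epsilon m^{1/k}\to\infty$ and $\epsilon^{2-4/k}\log m\to0$. To our knowledge, neither the leading constant nor constant query time within the space (1) was known for any $k>2$.

As in [4, 13], our lower bound concerns linear sketches of real vectors. It is not a bound on the number of bits of an arbitrary streaming algorithm. We do not determine the constant when the second term of (1) dominates.

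**Our techniques:** We keep the subsampling levels of [15], but send each item to only one level. Each level is a single row of CountSketch [8], as in the $F_2$ sketch of [20]. We never identify frequent items. Instead we sum a smooth function of each counter, and such a sum is easy to maintain. Collisions bias the sum. Where [12] removes bias with Taylor polynomials and [21] with a telescoping sum, we merge adjacent counters and apply classical Richardson extrapolation to collision probability zero. The main remaining error is the first-order effect of light items on heavy ones. It is approximately normal, and its worst-case variance gives the constant.

For the lower bound we plant one large coordinate in random noise, following [17]. Gaussian noise loses a constant factor, because the extremal noise is nearly $\pm1$-valued. We show that, for most positions of the large coordinate, a smoothed $\pm1$ noise hides a shift asymptotically as well as Gaussian noise from *every* matrix with $o(m)$ rows. The proof combines the vector-field approach to Fisher information in [5], Stein kernels, and a reweighting lemma from [9].

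## 2. NOTATION AND PRELIMINARIES

Logarithms are to base 2. We write

$$\gamma=1-2/k,\qquad \Gamma=(k-1)^{2-2/k},\qquad r=\lceil2/\gamma\rceil,\qquad Q(u)=2(1-\Phi(u)),$$

so that $Q(z_\delta)=\delta$. The notation $\lesssim$ hides constants depending only on $k,\delta,\eta$. In particular, these constants do not depend on $C_1$ or $C_2$ below. Limits are taken as $\epsilon m^{1/k}\to\infty$ with all constants fixed, which also forces $m\to\infty$.

Hölder's inequality gives $\|x\|_2^2\le m^\gamma F_k(x)^{2/k}$. For $\beta\ge k$ we have $\sum_i|x_i|^\beta\le F_k(x)^{\beta/k}$. These two facts explain the constant $\Gamma$.

**LEMMA 1.** *For disjoint $H,L\subseteq[m]$,*
$$k^2\sum_{i\in H}|x_i|^{2k-2}\sum_{j\in L}x_j^2\le\Gamma m^\gamma F_k(x)^2 .$$

PROOF. Normalize $F_k(x)=1$ and let $\alpha=\sum_{i\in H}|x_i|^k$. The left side is at most $k^2\alpha^{2-2/k}(1-\alpha)^{2/k}m^\gamma$. This is largest at $\alpha=1-1/k$, where it equals $\Gamma m^\gamma$. □

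We use two standard results on independent sums.

- **Fuk–Nagaev inequality [18].** For independent symmetric $X_i$, $\beta\ge2$ and $u>0$,
$$\Pr\Big[\Big|\sum X_i\Big|\ge u\Big]\le C_\beta u^{-\beta}\sum\mathbf E|X_i|^\beta+2\exp\Big(-c_\beta u^2\Big/\sum\mathbf EX_i^2\Big).$$
- **Mean central limit theorem [14].** Let $\xi_j$ be i.i.d. with mean 0 and variance 1. Then $\sum a_j\xi_j$ can be coupled with a centered normal variable of the same variance so that their expected distance is $O(\mathbf E|\xi_1|^3\max_j|a_j|)$.

Fix a nondecreasing piecewise polynomial $\chi$ with rational coefficients that has $2r+2$ continuous derivatives, is 0 on $(-\infty,1]$, and is 1 on $[2,\infty)$. Define

$$g(y)=|y|^k\chi(|y|^k),\qquad \psi(y)=|y|^k\big(\chi(|y|^k)-\chi(|y|^k/2)\big).$$

The function $\psi$ is nonnegative and compactly supported. For $\phi\in\{g,\psi\}$ and $0\le q\le2r+2$,

$$|\phi^{(q)}(y)|\lesssim|y|^{k-q}\,\mathbf 1[|y|\ge1].\tag{2}$$

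## 3. THE ALGORITHM

### 3.1 An Idealized Algorithm

For now we allow fully random hash functions and exact arithmetic, and $f$ may be any real vector. On $f=0$ the output will be 0, so assume $f\ne0$. Let $\epsilon\le1/2$.

Choose $\zeta\in(0,1/4)$ so small that $(1+\zeta)(1+\eta/2)\le1+\eta$ and

$$Q\Big(z_\delta(1-2\zeta)\sqrt{\tfrac{1+\eta/2}{1+2\zeta}}\Big)\le\delta-4\zeta.\tag{3}$$

Fix a power of two $D\ge4^{r+2}/\zeta$. For large constants $C_1,C_2$, set

$$\kappa=C_2\epsilon^{-2},\qquad B=(1+\eta/2)S^*+C_1m^\gamma\kappa^{2/k}\log m,\qquad\lambda=m/B .$$

Note that $\kappa=o(m^{2/k})$ and $\lambda\to\infty$.

**Levels.** There are levels $0,\dots,\Lambda$, where $\Lambda=\lceil2\log m\rceil+1$. Their probabilities are

$$\pi_0=1-1/D,\qquad\pi_\ell=2^{-\ell}/D\quad(0<\ell<\Lambda),\qquad\pi_\Lambda=2^{1-\Lambda}/D.$$

Level $\ell$ has $B_\ell$ counters. We obtain $B_0$ from $B$, and $B_\ell$ from $3B/(D\ell^2)$ for $\ell\ge1$, by rounding up to a multiple of $D^{r-1}$. For large $m$,

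$$\sum_\ell B_\ell\le(1+\zeta)B,\qquad\pi_\ell/B_\ell\le1/B.\tag{4}$$

Put $G_0=g$, and $G_\ell(y)=g(y)+(2^\ell\pi_\ell)^{-1}\psi(2^{\ell/k}y)$ for $\ell\ge1$. By telescoping,

$$\sum_\ell\pi_\ell G_\ell(y)=|y|^k\chi(2^\Lambda|y|^k)\in\big[\,|y|^k-m^{-2},\ |y|^k\,\big].\tag{5}$$

**Blocks.** For $0\le a<r$, divide each level into *blocks of order $a$*, each consisting of $D^a$ consecutive counters. The Lagrange weights $c_a=\prod_{a'\ne a}(1-D^{a-a'})^{-1}$ satisfy

$$\sum_ac_aD^{aq}=\mathbf 1[q=0]\quad(0\le q<r),\qquad|c_a|\le2^rD^{-a}.\tag{6}$$

**Scales.** Let $d=1$ if $\kappa^{\gamma/4}\le\log m$, and $d=\lfloor(\gamma/4)\log\kappa\rfloor$ otherwise. A *scale* is an integer multiple of $d$.

> **$F_k$-Sketch:**
>
> 1. Independently give each item $i$ a level $\ell(i)\sim\pi$, a uniform counter $h(i)$ in that level, and a uniform sign $s_i$.
> 2. On update $(i,u)$, add $s_iu$ to counter $h(i)$.
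> 3. For a block $\mathcal B$, let $Y_{\mathcal B}$ be the sum of its counters. For each scale $t$, define
> $$Z_t=\sum_\ell\sum_{a<r}c_a\sum_{\mathcal B\text{ of level }\ell\text{ and order }a}G_\ell(2^{-t/k}Y_{\mathcal B}).$$
> 4. Output $2^tZ_t$ for the largest scale with $Z_t\ge2\kappa$, or 0 if there is none.

The quantity $Z_t$ estimates $K_t=F_k/2^t$. Let $t_1$ be the largest scale with $K_{t_1}\ge4\kappa$, so that $K_{t_1}<2^{d+2}\kappa$. Let $\mathcal E$ be the event that

$$|Z_t-K_t|\le(1-\zeta)\epsilon\max(K_t,\kappa)\quad\text{for all scales }t\ge t_1.$$

**CLAIM 2.** *If $\mathcal E$ occurs, the output is within $\epsilon F_k$ of $F_k$. This remains true if each $Z_t$ with $t\ge t_1$ is perturbed by at most 2.*

PROOF. Take $C_2\ge2/\zeta$, so that the perturbed error is at most $\epsilon\max(K_t,\kappa)$. Scale $t_1$ passes the test in step 4, and no scale with $K_t<\kappa$ does. The selected scale therefore has $t\ge t_1$ and $K_t\ge\kappa$. □

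### 3.2 Analysis

This subsection proves the following.

**THEOREM 3.** *For suitable $C_1,C_2$, the event $\mathcal E$ fails with probability at most $\delta-2\zeta+o(1)$.*

#### 3.2.1 A single table

In the next three lemmas, $v$ is a vector with at most $m$ coordinates, $M=F_k(v)$, and

$$M\le m^2,\qquad 1/m\le p\le1,\qquad p\|v\|_2^2\le\nu^2\le c_0/\log m,\tag{7}$$

where $c_0=c_0(k)$ is sufficiently small. A *$p$-sum* is a variable $\sum_{i\in J}b_is_iv_i$. Here $J$ is any fixed set of coordinates, the $s_i$ are uniform signs, and the $b_i$ are Bernoulli variables with a common mean at most $p$, all independent.

**LEMMA 4.** *For a $p$-sum $y$ and $\beta\in\{0,k-2,2k-4\}$,*
$$\mathbf E\Big[|y|^\beta\mathbf 1\big[|y|\ge\tfrac1{r+2}\big]\Big]\lesssim pM^{\max(1,\beta/k)}\log m+m^{-10}.$$

PROOF. At the cost of a constant factor, replace $\beta$ by $\max(\beta,k)$. The Fuk–Nagaev inequality gives
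$$\Pr[|y|\ge u]\lesssim pM^{\beta/k}u^{-\beta}+e^{-c_\beta u^2/\nu^2}.$$
Since $|y|\le m^2$, we integrate this tail bound over $1/(r+2)\le u\le m^2$. The first term contributes the logarithm. The second contributes $O(m^{-10})$ if $c_0$ is small. □

Let $\phi\in\{g,\psi\}$, and let $\mu(p')=\mathbf E\phi(y)$ when $y$ includes each coordinate with probability $p'$. If $v$ is hashed with random signs into $1/p'$ blocks, the sum of $\phi$ over the blocks has mean $\mu(p')/p'$.

**LEMMA 5.** *With $p_a=pD^{a-r+1}$,*
$$\Big|\sum_{a<r}c_a\frac{\mu(p_a)}{p_a}-\sum_i\phi(v_i)\Big|\lesssim\nu^{2r}M+m^{-9}.$$

PROOF. The function $\mu$ is a polynomial with $\mu(0)=0$ and $\mu'(0)=\sum_i\phi(v_i)$. By Taylor's theorem and (6), the error is $O(p^r\max_{[0,p]}|\mu^{(r+1)}|)$.

Define $\Delta_i\phi(y)=\frac12(\phi(y+v_i)+\phi(y-v_i))-\phi(y)$. The expectation is multilinear in the individual inclusion probabilities, so

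$$\mu^{(r+1)}(p')=\sum_{i_0,\dots,i_r\text{ distinct}}\mathbf E\,\Delta_{i_0}\cdots\Delta_{i_r}\phi(y),$$

where $y$ is a $p$-sum omitting these indices. Now $\Delta_i\phi(y)$ is $v_i^2/2$ times an average of $\phi''$ over $[y-|v_i|,y+|v_i|]$. Put $R=\max(|y|,|v_{i_0}|,\dots,|v_{i_r}|)$. By (2),

$$|\Delta_{i_0}\cdots\Delta_{i_r}\phi(y)|\lesssim v_{i_0}^2\cdots v_{i_r}^2\,R^{k-2}\,\mathbf 1[R\ge\tfrac1{r+2}].$$

The cases in which a coordinate attains $R$ contribute $O(M\|v\|_2^{2r})$ in total. By Lemma 4, the case $R=|y|$ contributes $O(\|v\|_2^{2r+2}(pM\log m+m^{-10}))$. Multiply by $p^r$ and use (7). □

Next we isolate the main fluctuation. Fix $\theta\le\nu$. Call $i$ *light* if $|v_i|\le\theta$, and *heavy* otherwise. Write $w(y)=k|y|^{k-1}\operatorname{sgn}y$. Hash $v$ with random signs into $1/p$ blocks with sums $y_{\mathcal B}$, and put

$$X=\sum_{i\text{ heavy},\ j\text{ light}}\mathbf 1[i,j\text{ share a block}]\,s_is_j\,w(v_i)v_j .$$

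**LEMMA 6.** *We have $\operatorname{Var}\sum_{\mathcal B}\psi(y_{\mathcal B})\lesssim\nu^2M+m^{-9}$, and*
$$\operatorname{Var}\Big(\sum_{\mathcal B}g(y_{\mathcal B})-X\Big)\lesssim\nu^2(M+M^{2-4/k})+pM^{2-2/k}\sum_{j\text{ heavy}}v_j^2+m^{-9}.$$

PROOF. Let $V$ be either variable, viewed as a function of the independent (block, sign) pairs of the items. It is invariant under permuting the blocks and under reversing all signs. Hence the one-item components of its orthogonal decomposition [11] vanish, and

$$\operatorname{Var}V\le\sum_{i<j}\mathbf E\big((I-\mathbf E_i)(I-\mathbf E_j)V\big)^2\le\sum_{i<j}\mathbf E\big(V-V^{-i}-V^{-j}+V^{-ij}\big)^2 .$$

Here $\mathbf E_i$ averages over item $i$, and superscripts denote deletion of items. The second inequality holds because the orthogonal projection $(I-\mathbf E_i)(I-\mathbf E_j)$ annihilates the three added terms.

The last difference is zero unless $i$ and $j$ share a block, which has probability $p$. Name them so that $|v_i|\ge|v_j|$, and put $\xi_i=s_iv_i$ and $\xi_j=s_jv_j$. Let $y$ be the $p$-sum of the other items in their block. The difference of $\sum\phi(y_{\mathcal B})$ is

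$$\partial=\int_0^{\xi_j}\big(\phi'(y+\xi_i+u)-\phi'(y+u)\big)\,du .$$

It vanishes if $\max(|y|,|v_i|)<1/3$. For $\phi=\psi$ the derivatives are bounded, so

$$\partial^2\lesssim v_j^2\big(\mathbf 1[|v_i|\ge\tfrac13]+v_i^2\mathbf 1[|y|\ge\tfrac13]\big).$$

Summing over pairs and using Lemma 4 and (7) gives the first claim.

For $\phi=g$ we have

$$|\partial-g'(\xi_i)\xi_j|\lesssim|v_j|(|y|+|v_j|)|v_i|^{k-2}\mathbf 1[|v_i|\ge\tfrac13]+|v_iv_j||y|^{k-2}\mathbf 1[|y|\ge\tfrac13].\tag{8}$$

Indeed, if $|y|\le|v_i|$, compare $g'(y+\xi_i+u)$ with $g'(\xi_i)$ and $g'(y+u)$ with $g'(0)=0$, using (2). If $|y|>|v_i|$, both $\partial$ and $g'(\xi_i)\xi_j$ are bounded by the second term.

Let $X_{ij}$ be the contribution of the pair to $X$. It equals $g'(\xi_i)\xi_j$ when $j$ is light and $|v_i|>2$. Therefore

$$|g'(\xi_i)\xi_j-X_{ij}|\lesssim|v_i|^{k-1}|v_j|\big(\mathbf 1[|v_i|\le2]+\mathbf 1[j\text{ heavy}]\big).\tag{9}$$

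We now square these bounds, take expectations, multiply by $p$, and sum over pairs.

- The bound (9) contributes $O(\nu^2M+pM^{2-2/k}\sum_{j\text{ heavy}}v_j^2)$.
- For heavy $j$, the part $v_j^2|v_i|^{k-2}$ of (8) is dominated by the bound in (9).
- The rest of the first term of (8) contributes $O(\nu^4(M+M^{2-4/k}))$, because $\mathbf Ey^2\le\nu^2$ and light items have $v_j^2\le\nu^2$.
- By Lemma 4, the second term of (8) contributes $O(\nu^4(M+M^{2-4/k})\log m+m^{-9})$.

Since $\nu^2\log m\le c_0$, the second claim follows. □

#### 3.2.2 Combining the levels

From now on, item $i$ is light if $|f_i|\le\lambda^{1/4}(F_k/m)^{1/k}$, and heavy otherwise. Let $I_\ell$ be the set of items in level $\ell$. Let $\mathcal F$ be the event that

$$\sum_{i\in I_\ell}u_i\le\frac5\zeta(\ell+1)^2\pi_\ell\sum_iu_i$$

for every $\ell$ and for each of the three choices $u_i=f_i^2$, $u_i=f_i^2\mathbf 1[i\text{ heavy}]$ and $u_i=|f_i|^k$. By Markov's inequality, $\Pr[\mathcal F]\ge1-\zeta$.

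For counters $b,b'$, define
$$\omega(b,b')=\sum_ac_a\mathbf 1[b,b'\text{ share a block of order }a].$$
Write $\omega_{ij}=\omega(h(i),h(j))$. The *linear error* is

$$\Xi=\frac1{F_k}\sum_{i\text{ heavy},\ j\text{ light}}\omega_{ij}s_is_j\,w(f_i)f_j .$$

It does not depend on the scale. For this reason, choosing the scale from the data will not affect the leading constant.

**LEMMA 7.** *For every scale $t\ge t_1$, with $K=K_t$,*
$$\mathbf E\big[\mathbf 1_{\mathcal F}(Z_t-K-K\Xi)^2\big]\lesssim K+\frac{K^2}\kappa+\epsilon^2K^{2-2/k}+\lambda^{-(k-2)/4}\epsilon^2K^2+m^{-2}.$$

PROOF. Put $x=2^{-t/k}f$ and $\sigma^2=m^\gamma K^{2/k}/B$. Then $\|x\|_2^2/B\le\sigma^2\lesssim\epsilon^2K^{2/k}$. We also have

$$\sigma^2\le\frac8{C_1}\min\Big(\frac1{\log m},\ \kappa^{-\gamma/4}\Big).\tag{10}$$

If $\kappa^{\gamma/4}\le\log m$, this follows from $K\le8\kappa$ and the second term of $B$. Otherwise $\kappa\to\infty$, and the first term of $B$ gives $\sigma^2\lesssim C_2\kappa^{-3\gamma/4}=o(\kappa^{-\gamma/4})$, which also implies (10).

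In these units the light threshold is $\theta=\lambda^{-1/4}\sigma$. Consequently,

$$\frac1B\sum_{j\text{ heavy}}x_j^2\le\frac{K\theta^{2-k}}B=\lambda^{-(k-2)/4}\sigma^2.\tag{11}$$

Let $Z^\circ=\sum_iG_{\ell(i)}(x_i)$. Each variable $G_{\ell(i)}(x_i)-g(x_i)$ lies in $[0,4D]$ and has mean at most $|x_i|^k$. Together with (5), this gives

$$\mathbf E(Z^\circ-K)^2\lesssim K+m^{-2}.\tag{12}$$

Now fix levels satisfying $\mathcal F$. The blocks of order $a$ in level $\ell$ form a table with $p=D^a/B_\ell\lesssim(\ell+1)^2/B$. Thus $p\|x_{I_\ell}\|_2^2\lesssim(\ell+1)^42^{-\ell}\sigma^2$. We apply Lemmas 5 and 6 with the following parameters, for a suitable constant $1\le C'\lesssim1$.

- For $g$, take $v=x_{I_\ell}$ and $\nu^2=C'\sigma^2$. Here $M\lesssim2^{-\ell/2}K$. By $\mathcal F$ and (11), $p\sum_{j\text{ heavy}}v_j^2\lesssim\lambda^{-(k-2)/4}\sigma^2$.
- For $\psi$, take $v=2^{\ell/k}x_{I_\ell}$ and $\nu^2=C'2^{-\gamma\ell/2}\sigma^2$. Here $M\lesssim(\ell+1)^2K$.

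By (10), we can fix $C_1\ge8$ so that (7) holds in both cases. The variables $X$ of these tables have mean zero. Weighted by $c_a$, they sum to $K\Xi$.

Add the biases and the standard deviations over all $\ell$ and $a$. Apart from the negligible $m^{-9}$ terms, the sums over $\ell$ converge geometrically. Hence $Z_t-Z^\circ-K\Xi$ has conditional mean

$$O(\sigma^{2r}K+m^{-8})=O(K/\sqrt\kappa+m^{-8}),$$

and conditional variance

$$O\big(\sigma^2(K+K^{2-4/k})+\lambda^{-(k-2)/4}\sigma^2K^{2-2/k}+m^{-8}\big).$$

Substitute $\sigma^2\lesssim\min(1,\epsilon^2K^{2/k})$ and combine with (12). □

**LEMMA 8.** *$\Pr[|\Xi|>(1-2\zeta)\epsilon]\le\delta-4\zeta+o(1)$. This holds even if $h$ is only 4-wise independent.*

PROOF. Normalize $F_k=1$, and write $\sigma^2=m^\gamma/B$ and $w_i=w(f_i)$. Throughout the proof, $i$ and $i'$ are heavy and $j$ is light. Thus $\sum_iw_i^2\le k^2$, $\sum_jf_j^2\le B\sigma^2$, and $f_j^2\le\lambda^{-1/2}\sigma^2$.

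We have $\omega(b,b)=1$. If the smallest common block of $b$ and $b'$ has order $a\ge1$, then $|\omega(b,b')|\le2^{r+1}D^{-a}$ by (6). There are at most $D^a$ such $b'$. So

$$\sum_{b'}\omega(b,b')^2\le1+4^{r+1}\sum_{a\ge1}D^{-a}\le1+\zeta.\tag{13}$$

Let $U_j=\sum_i\omega_{ij}s_iw_i$. Given $h$ and the heavy signs, $\Xi=\sum_js_jf_jU_j$ is a weighted sum of independent signs. Its variance is

$$V=\sum_iw_i^2\sum_jf_j^2\omega_{ij}^2+\sum_{i\ne i'}s_is_{i'}w_iw_{i'}\sum_jf_j^2\omega_{ij}\omega_{i'j}.$$

Consider the first term. Given $h(i)$, its inner sum has mean at most $(1+\zeta)\sum_jf_j^2/B$, by (4) and (13). The inner sum has variance $O(\sum_jf_j^4/B)=o(\sigma^4)$. By Lemma 1, the expected excess of the first term over $(1+\zeta)\Gamma\sigma^2$ is therefore $o(\sigma^2)$.

In the second term, the inner sum vanishes unless $i$ and $i'$ share a block of order $r-1$. This has probability $O(1/B)$. Given $h(i)$ and $h(i')$, the inner sum has second moment $O(\sigma^4)$. By orthogonality of the signs, the second term has second moment $O(\sigma^4/B)$.

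Finally, $\mathbf EU_j^4\le3\mathbf E(\sum_i\omega_{ij}^2w_i^2)^2\lesssim1/B$, so $\mathbf E\sum_jf_j^4U_j^4=o(\sigma^4)$. It follows that, with probability $1-o(1)$,

$$V\le(1+2\zeta)\Gamma\sigma^2\le\frac{1+2\zeta}{1+\eta/2}\cdot\frac{\epsilon^2}{z_\delta^2},\qquad\max_j|f_jU_j|=o(\epsilon).$$

The mean central limit theorem and (3) complete the proof. □

PROOF OF THEOREM 3. If $K_t<m^{-k-3}$, every block has $2^{\Lambda-t}|Y_{\mathcal B}|^k<1$. Then $Z_t=0$, and the inequality in $\mathcal E$ holds. This leaves $O(\log m)$ scales $t\ge t_1$.

For each of them, use Lemma 7 and Markov's inequality to bound the probability that $\mathcal F$ holds and

$$|Z_t-K_t-K_t\Xi|>\zeta\epsilon\max(K_t,\kappa).$$

The $m^{-2}$ terms contribute $o(1)$ in total. At most three scales have $K_t\ge\kappa$, and each contributes $O(C_2^{-2/k})+o(1)$. For the other scales, this bound is multiplied by $K_t/\kappa$, and these factors sum to at most 2.

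Choose $C_2$ so that the total is at most $\zeta+o(1)$. Adding $\Pr[\neg\mathcal F]\le\zeta$ and the bound of Lemma 8 proves the theorem. □

### 3.3 Constant-time Updates and Queries

We now work with integer streams on a RAM with multiplication and words of $\Theta(\log mn)$ bits. Lookup tables are prepared before the stream begins. We first show that only a short interval of scales needs to be examined.

Call a block of level $\ell$ *active at $t$* if $2^\ell|Y_{\mathcal B}|^k\ge2^t$. Inactive blocks contribute nothing to $Z_t$. Let $t_2$ be the smallest scale with $K_{t_2}\le\log^{-5}m$.

**LEMMA 9.** *The probability that $\mathcal F$ holds and some block is active at $t_2$ is $o(1)$.*

PROOF. Apply Lemma 4 with $\beta=0$ to the vectors $2^{\ell/k}x_{I_\ell}$ from the proof of Lemma 7. Given levels satisfying $\mathcal F$, the expected number of active blocks is
$$O\Big(\sum_\ell\big((\ell+1)^2K_{t_2}\log m+m^{-9}\big)\Big)=o(1).\qquad\square$$

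**LEMMA 10.** *Suppose $h(i)$ and $s_i$ can be evaluated in constant time. With $O(m^{\gamma/2}+\log n)$ auxiliary words, updates and queries take $O(1)$ worst-case time. A query is correct if $\mathcal E$ holds and no block is active at $t_2$.*

PROOF. *Arithmetic.* Replace $|Y|^k$ by a deterministic lower approximation with an $O(\log m)$-bit mantissa and relative error $m^{-c}$, for a large constant $c$. To compute it for $Y\ne0$, write $|Y|=2^qu$ with $u\in[1,2)$ and look up $2^{kq}$. Then evaluate a stored constant-degree Taylor polynomial for $u^k$ on one of $\lceil m^{\gamma/2}\rceil$ subintervals.

For $t\ge t_1$, this changes $Z_t$ by at most 1. Indeed, the normalized arguments, the Lipschitz constants and the number of blocks are all $m^{O(1)}$. No inactive block becomes active. Below, $Z_t$ denotes the modified value.

*Updates.* We maintain the differences $E_t=Z_t-2^dZ_{t+d}$. Let $u$ be the approximate $k$-th power for a block. Its contribution to $2^tZ_t$ is $u$ times a fixed combination of at most three terms $\chi(2^{q-t}u)$. Each such term changes at most twice as $t$ runs through the scales. Thus the block contributes to only $O(1)$ of the $E_t$, and these are found from the exponent of $u$.

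The contributions are rationals of magnitude $m^{O(1)}$ with a common denominator $m^{O(1)}$, so the $E_t$ can be maintained exactly. An update affects $r$ blocks of constant size. We subtract their old contributions and add their new ones. Only $O(\log mn)$ scales can have $E_t\ne0$, and we keep a bitmap of them in $O(1)$ words.

*Queries.* If the bitmap is empty, output 0. Otherwise a most-significant-bit computation finds the largest $t_0$ with $E_{t_0}\ne0$. Then $Z_t=0$ for $t>t_0$. Under the hypotheses of the lemma,

$$t_1\le t_0<t_2\le t_1+W,\qquad W=\big\lceil\log(100\cdot4^d\kappa\log^5m)\big\rceil .$$

It is therefore enough to scan the scales in $[t_0-W,t_0]$ downward, using $Z_t=E_t+2^dZ_{t+d}$. We stop at the first value that is at least $2\kappa$, and output 0 if there is none. If $\kappa^{\gamma/4}>\log m$, then $W/d=O(1)$ and the scan takes constant time.

Otherwise $d=1$ and $W=O(\log\log m)$. In this case we also maintain a packed array of the $E_t$, rounded down to multiples of $2^{-W-1}$ and reduced modulo $2^W$. The entries needed for the scan occupy $O(W^2)$ consecutive bits. They determine each $Z_t$ in the interval modulo $2^W$, with error at most 1. For $t\ge t_1$, the event $\mathcal E$ gives $|Z_t|\le12\kappa+1$, so reduction modulo $2^W$ loses nothing. One lookup in a table of size $2^{O(W^2)}=m^{o(1)}$ now performs the scan.

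In both cases, Claim 2 gives correctness. □

### 3.4 Reducing the Randomness

We use three published results.

- **HashPRG [16].** There is an absolute $c>0$ with the following property. For fixed $\gamma>0$ and $b$ at least a sufficiently large multiple of $\log m$, a seed of $O(m^{\gamma/2}b)$ bits generates $m$ strings of $b$ bits. They fool every read-once program with $2^{cb}$ states, with error $O(2^{-cb})$. If $b$ bits fit in $O(1)$ words, each string is computed in constant time.
- **Double tabulation [19, Corollary 3].** For any fixed $q$, there is a hash function from $[m]$ to words with constant evaluation time and $O(m^{\gamma/2})$ space. It is uniform and $q$-wise independent once its setup succeeds, which happens with probability $1-o(1)$.
- **Quadratic thresholds [10].** For each $\zeta>0$ there is a constant $q$ such that replacing independent uniform signs by $q$-wise independent ones changes $\Pr[P(s)>0]$ by at most $\zeta/2$, for every polynomial $P$ of degree two.

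Take this $q$, with $q\ge4$, and let $b$ be a large multiple of $\log mn$. Generate the levels by a $q$-wise independent function. Generate the positions within levels from the XOR of a HashPRG output and an independent $q$-wise independent function. Generate the signs from an independent copy of the same construction. Each XOR has the guarantees of both of its components. Converting $b$ bits to a position changes each probability by a factor $1\pm m2^{-b}$, which is negligible in all our estimates.

The bound on $\Pr[\mathcal F]$ and inequality (12) need only pairwise independent levels. With the levels fixed, $(Z_t-Z^\circ-K_t\Xi)^2$ expands into $m^{O(1)}$ terms of magnitude $m^{O(1)}$. Each term depends on at most two integer block sums and on the hash values of at most four items.

With the signs fixed, an $O(\log mn)$-bit read-once program computes these data from the positions. The same holds with the roles of signs and positions exchanged. Replacing the two strings in turn changes the expectation by at most $m^{-10}$, if $b$ is large enough. So Lemma 7 still holds, and the same argument preserves Lemma 9.

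For fixed $h$, the linear error $\Xi$ is a quadratic polynomial in the signs. By [10], the bound in Lemma 8 increases by at most $\zeta$. The total failure probability is therefore at most $\delta-\zeta+o(1)$. With (4) and Lemma 10, we have proved the upper bound.

**THEOREM 11.** *Fix $k>2$ and $\delta,\eta\in(0,1)$. There is a constant $C$ such that, for $Cm^{-1/k}\le\epsilon\le1/2$, some linear sketch with one $\pm1$ per column and at most*
$$(1+\eta)S^*+C\epsilon^{-4/k}m^{1-2/k}\log m$$
*rows $(\epsilon,\delta)$-approximates $F_k$ on $\mathbb R^m$.*

*On integer streams with deletions, it has a 1-pass implementation with this many counters and $O(m^{1/2-1/k}+\log n)$ further words, including the random seed. After preprocessing, updates and queries take $O(1)$ worst-case time. For a stream fixed in advance, each query is correct with probability at least $1-\delta$.*

## 4. THE LOWER BOUND

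**THEOREM 12.** *Fix $k>2$ and $\delta,\eta\in(0,1)$. There is a constant $C$ such that, for $Cm^{-1/k}\le\epsilon\le1/C$, every linear sketch that $(\epsilon,\delta)$-approximates $F_k$ on $\mathbb R^m$ has at least $(1-\eta)S^*$ rows.*

In this section, choose $\zeta\in(0,1/4)$ anew, so small that

$$Q\big((1+\zeta)^3z_\delta\sqrt{1-\eta}\big)>\delta+3\zeta.\tag{14}$$

### 4.1 The Noise

Take a smooth, even, compactly supported density of variance 1 concentrated near $\pm1$. Mix it with a small positive amount of the standard normal density. We can arrange that the resulting density $\mu$ has $k$-th absolute moment $\mu_k\le1+\zeta$. Let $\xi\in\mathbb R^m$ have independent coordinates with this density.

Define the score and the Stein kernel of $\mu$ by

$$\rho(u)=-\frac{\mu'(u)}{\mu(u)},\qquad\tau(u)=\frac1{\mu(u)}\int_u^\infty v\mu(v)\,dv .$$

Both are smooth. Outside a compact set, $\rho(u)=u$ and $\tau(u)=1$. Differentiation and integration by parts give

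$$\rho(u)\tau(u)-\tau'(u)=u,\qquad\mathbf E\rho(\xi_1)=0,\qquad\mathbf E\tau(\xi_1)=1.\tag{15}$$

### 4.2 Shifts Under an Arbitrary Matrix

The next lemma is due to Cohen et al. [9]. We include a short proof.

**LEMMA 13.** *For $A\in\mathbb R^{S\times m}$ and $\alpha\in(0,1)$, there is a diagonal matrix $W$ with entries in $[0,1]$, at most $S/\alpha$ of them different from 1, such that the orthogonal projection $P$ onto the row space of $AW$ has $P_{jj}\le\alpha$ for all $j$.*

PROOF. Let $a_j$ be the columns of $A$. For $\varrho>0$, put $W_j^2=e^{-y_j}$ and $\Sigma=AW^2A^\top+\varrho I$. The function $\ln\det\Sigma+\alpha\sum_jy_j$ attains its minimum on $y\ge0$. Its partial derivatives are $\alpha-L_j$, where $L_j=W_j^2a_j^\top\Sigma^{-1}a_j$ and $\sum_jL_j\le S$.

At the minimum, $L_j\le\alpha$, with equality whenever $W_j\ne1$. So at most $S/\alpha$ weights differ from 1, and $W_j^2a_ja_j^\top\preceq\alpha\Sigma$ for all $j$.

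Let $\varrho\to0$ along a sequence on which $W$ converges. In the limit, every $v$ in the row space of $AW$ satisfies $v_j^2\le\alpha\|v\|_2^2$. Take $v=Pe_j$. □

Let $J(\beta)=\Phi'(\Phi^{-1}(\beta))$, with $J(0)=J(1)=0$. If $N$ is standard normal and $T\in[0,1]$ has mean $\beta$, then $|\mathbf E[TN]|\le J(\beta)$. This holds because a threshold function of $N$ is extremal.

**LEMMA 14.** *Let $A,W,P$ be as in Lemma 13, and suppose $W_i=1$. For any measurable $T:\mathbb R^S\to[0,1]$, the function $\beta(t)=\mathbf E\,T(A(\xi+te_i))$ satisfies*
$$|\beta'(t)|\le\sqrt{P_{ii}}\,\big(J(\beta(t))+O(\sqrt\alpha)\big).$$
*The implied constant depends only on $\mu$.*

PROOF. By translating $T$, we may assume $t=0$. Write $\rho_j=\rho(\xi_j)$ and $\tau_j=\tau(\xi_j)$. Differentiating the density gives $\beta'(0)=\mathbf E[T(A\xi)\rho_i]$.

For a smooth bounded vector field $u(\xi)$ with bounded derivatives, put
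$$\mathcal Du=\sum_j(\rho_ju_j-\partial_ju_j).$$
For smooth compactly supported $T$, integration by parts gives $\mathbf E[T(A\xi)\mathcal Du]=\mathbf E\langle\nabla T(A\xi),Au\rangle$. If $Au\equiv0$, this is zero. It is then zero for every bounded measurable $T$, since smooth test functions determine a finite signed measure. As $\mathcal De_i=\rho_i$, we conclude that

$$\beta'(0)=\mathbf E[T(A\xi)\,\mathcal Du]\qquad\text{whenever }Au\equiv Ae_i.\tag{16}$$

Let $\Theta=\operatorname{diag}(\tau_j)$, and choose

$$u=W\big(\Theta Pe_i-P(\Theta-I)Pe_i\big).$$

Since $AWP=AW$, we have $Au=AWPe_i=Ae_i$. By (15), $\mathcal Du=N-R_1-R_2$, where

$$N=\sum_jW_jP_{ji}\xi_j,\qquad R_1=\sum_{j\ne l}W_jP_{jl}P_{li}\,\rho_j(\tau_l-1),\qquad R_2=\sum_jW_jP_{jj}P_{ji}(\xi_j-\rho_j).$$

All the factors $\rho_j$ and $\tau_l-1$ have mean zero. Hence the term $(j,l)$ of $R_1$ is correlated only with itself and with $(l,j)$. Using $P^2=P$, we obtain

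$$\mathbf ER_1^2\lesssim\sum_{j,l}P_{jl}^2P_{li}^2=\sum_lP_{ll}P_{li}^2\le\alpha P_{ii},\qquad\mathbf ER_2^2\lesssim\alpha^2P_{ii}.$$

The sum $N$ has variance at most $P_{ii}$. Its coefficients are at most $\sqrt{P_{jj}P_{ii}}\le\sqrt{\alpha P_{ii}}$ in absolute value. By the mean central limit theorem, $\mathcal Du$ is therefore within expected distance $O(\sqrt{\alpha P_{ii}})$ of a centered normal variable of variance at most $P_{ii}$. Substitute this into (16). □

**COROLLARY 15.** *If $\alpha$ is small enough in terms of $\zeta$ and $\mu$, then for $0\le t'-t\le\Delta$,*
$$\beta(t)+1-\beta(t')\ge Q\big((1+\zeta)\Delta\sqrt{P_{ii}}/2\big)-2\zeta .$$

PROOF. Put $\tilde\beta=\zeta+(1-2\zeta)\beta$. Then $J(\tilde\beta)\ge\max(J(\beta),J(\zeta))$. For small $\alpha$, Lemma 14 therefore shows that $\Phi^{-1}(\tilde\beta)$ is $(1+\zeta)\sqrt{P_{ii}}$-Lipschitz.

An interval of length $h$ has normal measure at most $1-Q(h/2)$. Apply this with $h=(1+\zeta)\Delta\sqrt{P_{ii}}$, and use $|\tilde\beta-\beta|\le\zeta$. □

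### 4.3 The Hard Inputs

PROOF OF THEOREM 12. Suppose the theorem fails. Then there is a sequence of sketches with $1\le S\le(1-\eta)S^*$ rows, along which $\epsilon\to0$ and $\epsilon m^{1/k}\to\infty$. In particular, $\alpha=\sqrt{S/m}\to0$.

Let $q_0=\lceil1/\zeta\rceil$. For $0\le q\le q_0$, define

$$L_q=km\mu_k\big(1+2(1+\zeta)\epsilon q\big),\qquad t_q=(L_q-m\mu_k)^{1/k}.$$

By concavity of the $k$-th root,

$$t_{q+1}-t_q\le\Delta:=2(1+\zeta)\epsilon(m\mu_k)^{1/k}/\sqrt\Gamma .$$

The input is $x=\xi+t_qe_i$, where $q$ and $i\in[m]$ are independent and uniform. Then

$$\mathbf E|F_k(x)-L_q|=O(\sqrt m+m^{1-1/k})=o(\epsilon m).$$

Consecutive values of $L_q$ are $2(1+\zeta)\epsilon L_0$ apart, and $L_q=(1+o(1))L_0$. Hence, outside an event of probability $o(1)$, a correct output is strictly closer to $L_q$ than to its neighbors.

Fix the matrix and the decoder, and apply Lemma 13. For $q<q_0$, let $T_q$ indicate that the output exceeds $(L_q+L_{q+1})/2$. On an input of index $q$, the events $T_q=1$ and $T_{q-1}=0$, where defined, are disjoint. Each implies failure outside the exceptional event above.

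Apply Corollary 15 to $T_q$ and the shifts $t_q,t_{q+1}$, for every $q<q_0$ and every $i$ with $W_i=1$. At most a fraction $S/(\alpha m)=o(1)$ of the coordinates are excluded. Since $1/(q_0+1)\le\zeta$, the failure probability is at least

$$\frac1m\sum_iQ\big((1+\zeta)\Delta\sqrt{P_{ii}}/2\big)-3\zeta-o(1).$$

For $c>0$, the function $v\mapsto Q(c\sqrt v)$ is convex and decreasing. Also $\sum_iP_{ii}\le S$. So the last expression is at least

$$Q\big((1+\zeta)\Delta\sqrt{S/m}/2\big)-3\zeta-o(1)\ \ge\ Q\big((1+\zeta)^3z_\delta\sqrt{1-\eta}\big)-3\zeta-o(1).$$

By (14), this eventually exceeds $\delta$, uniformly over matrices and decoders. Averaging over the randomness of the sketch contradicts its guarantee. □

Theorems 11 and 12 hold for every fixed $\eta$, which gives the result announced in the abstract.

**COROLLARY 16.** *Fix $k>2$ and $\delta\in(0,1)$. If $\epsilon m^{1/k}\to\infty$ and $\epsilon^{2-4/k}\log m\to0$, then the minimum number of rows of a linear sketch that $(\epsilon,\delta)$-approximates $F_k$ on $\mathbb R^m$ is*
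$$(1+o(1))\,(k-1)^{2-2/k}\,z_\delta^2\,\epsilon^{-2}m^{1-2/k}.$$
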